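\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_{M}}
\newcommand{\nd}[1]{\|#1\|_{M^{-1}}}
\DeclareMathOperator{\tr}{tr}

\title{Accelerated SGD for Least Squares without Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varre and Flammarion proved that a single pass over $T$ samples solves non-strongly convex least squares with expected error $O(\tilde\kappa/T^2+\sigma^2d/T)$. Here $\tilde\kappa$ is the statistical condition number, a fourth moment of the features. We remove both of their fourth-moment assumptions, with an algorithm that stores polylogarithmically many vectors. The number $\tilde\kappa$ is replaced by a truncated version $K\le8\tilde\kappa$, which is finite as soon as the covariance exists and is $O(d)$ under a small-ball condition. The rate has no logarithmic loss once $T\ge K^{1+\varepsilon}$. It also holds with probability $1-\delta$, in the form $O(K\log^2(1/\delta)/T^2+\sigma^2(d+\log(1/\delta))/T)$. For well-specified models and an arbitrary feature distribution, we obtain acceleration on all but a prescribed fraction of the inputs. The algorithm down-weights samples of high leverage, which it detects by running accelerated SGD on random right-hand sides. Some nonlinearity is necessary: on an example where our expected error is $O(1/T^2)$, every linear gradient method has expected error $\Omega(1/T)$.
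\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) fits a linear model in one pass while storing only a few vectors. With averaging, its sensitivity to label noise is optimal, but it forgets its starting point only at the rate $1/T$ \citep{BM13}. Momentum repairs this. \citet{VF22} showed that a variant of Nesterov's method, AcSGD, has expected excess risk
\begin{equation}\label{eq:vf}
O\Big(\min\Big\{\frac{\tilde\kappa}{T^2},\frac1T\Big\}R_0^2\|x_0-x_*\|^2+\frac{\sigma^2d}{T}\Big),
\end{equation}
provided that the features $a$, with covariance $H$, satisfy
\begin{equation}\label{eq:fm}
\E\big[\|a\|^2aa^\top\big]\preceq R_0^2H,\qquad
\E\big[\|a\|_{H^{-1}}^2aa^\top\big]\preceq\tilde\kappa H. \tag{FM}
\end{equation}

The number $\tilde\kappa$ is a weighted average of the leverage $\|a\|^2_{H^{-1}}$, so rare samples can dominate it. It is infinite for Student features with three degrees of freedom, and it can exceed $T$ for unit vectors in the plane. In these cases \eqref{eq:vf} gives no acceleration, although the typical samples alone would support it. One would like to set the extreme samples aside. The difficulty is that leverage depends on $H^{-1}$, a matrix that a small-memory algorithm can neither store nor compute.

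In this work, we show that the accelerated recursion can itself be used to find these samples. This gives a version of \eqref{eq:vf} that depends only on a well-behaved part of the feature distribution, which we call a core.

\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:setup}, we define cores and describe a single-pass algorithm, filtered accelerated SGD (FAcSGD).
\item In Section~\ref{sec:main}, we establish the accelerated rate without \eqref{eq:fm}, both in expectation and with sub-Gaussian deviations. The model may be misspecified. The bound \eqref{eq:vf} is a special case.
\item In Section~\ref{sec:free}, we drop every assumption on the features of a well-specified model. Acceleration then holds outside a set of inputs of small probability.
\item In Section~\ref{sec:lower}, we prove that no linear gradient method satisfies our main theorem, whatever its step sizes, momentum buffers or fixed preconditioners. We also show that our dependence on the confidence level cannot be improved in general.
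\end{itemize}

\subsection{Related Work}

\paragraph{Accelerated stochastic methods for least squares.}
\citet{DFB17} treated additive gradient noise. \citet{JKKNS18} introduced $\tilde\kappa$ and treated the true stochastic gradient under strong convexity. The closest result to ours is \eqref{eq:vf}. \citet{CDF26} extended acceleration to generalized linear prediction, still under \eqref{eq:fm}. They use an accelerated inner loop as a preconditioner, and so do we. Other work refines the dependence on the spectrum of $H$, through sharper analyses, other momentum schedules, long memory or low-rank preconditioning \citep{LDWZG24,FEGPP25,Y25,WF26}. These results also rest on fourth moments of the features. We do not improve their spectrum-specific rates for light-tailed data.

\paragraph{Heavy tails.}
When the sample can be stored, a small-ball condition can replace moment assumptions \citep{M15,D20}, and truncated predictors allow distribution-free guarantees \citep{MVZ22}. In the streaming model the usual tool is Euclidean gradient clipping, with or without momentum \citep{GDG20,LDG26,DNPSV24}. These analyses measure the noise in the Euclidean norm, so their fast rates involve the strong convexity constant. In particular, the nearly sub-Gaussian regression bound of \citet{DNPSV24} depends on the smallest eigenvalue of $H$ and assumes fourth moments. Ours does neither.

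\paragraph{Techniques that we borrow.}
Estimating leverage scores by solving random linear systems is due to \citet{SS11}. Decreasing a ridge parameter geometrically to bootstrap such estimates appears in \citet{KLMMS14}. \citet{AKKLNS20} combine both ideas with acceleration, for a stored matrix whose rows can be resampled. Cores are a population form of the outlier-free subsets of \citet{DV04} and of the leverage-reducing weights of \citet{CLMMPS15}. Our descent step uses robust gradient estimation \citep{PSBR20}, with the block argument of \citet{LM19} and the spectral reweighting and Gaussian rounding of \citet{DL22}. Our task is to make these tools work when each sample is seen once and the solver is stable only after the filtering has succeeded.

\section{Setup: Filtered Acceleration for Least Squares}\label{sec:setup}

We receive i.i.d.\ copies of a pair $(a,b)\in\R^d\times\R$ with finite second moments, and we minimize
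\[
\risk(x)=\tfrac12\E(\ip ax-b)^2
\]
from a starting point $x_0$.

\paragraph{Covariance.}
The matrix $H=\E[aa^\top]$ is taken to be invertible, with no lower bound on its eigenvalues. We write $x_*$ for the minimizer, $\eta=b-\ip a{x_*}$ for the residual, and $\|x\|_A^2=x^\top Ax$. Thus $\E[\eta a]=0$ and $\risk(x)-\risk(x_*)=\frac12\|x-x_*\|_H^2$. A \emph{weight} is a measurable map $w:\R^d\to[0,1]$, and we put $H_w=\E[w(a)aa^\top]$.

\begin{definition}[Core]
Let $K\ge1$ and $R>0$. A weight $\phi$ is a $(K,R)$-core if, almost surely,
\[
\phi(a)\|a\|^2\le R^2\qquad\text{and}\qquad\phi(a)aa^\top\preceq KH_\phi .
\]
It is a core \emph{at level $\lambda$} if this holds with $H_\phi+\lambda I$ in place of $H_\phi$.
\end{definition}

\begin{assumption}[Noise Level]\label{as:noise}
$\E[\eta^2aa^\top]\preceq\sigma^2H$.
\end{assumption}
\begin{assumption}[Core]\label{as:core}
For some $\theta\in(0,1]$, there is a $(K,R)$-core $\phi$ with $H_\phi\succeq\theta H$.
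\end{assumption}

\paragraph{Discussion of assumptions.}
Assumption~\ref{as:noise} is the noise condition used for \eqref{eq:vf}. Assumption~\ref{as:core} replaces \eqref{eq:fm}. The algorithm is given $K,R,\theta$, but not $\phi$. By dominated convergence, the assumption always holds with $\theta=1/2$ and some finite $K,R$. The next lemma, proved in App.~\ref{app:tech}, gives explicit values.

\begin{lemma}\label{lem:examples}
Assumption~\ref{as:core} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Under \eqref{eq:fm}, with $K=8\tilde\kappa$, $R=2R_0$ and $\theta=1/2$.
\item[(b)] If $\PP(\ip av^2\ge c_0\|v\|_H^2)\ge p_0$ for all $v$, with $K=8d/(c_0p_0^2)$, $R^2=4\tr H/p_0$ and $\theta=c_0p_0/2$.
\item[(c)] If $\|a\|\le R$ almost surely and $\PP(\frac1n\sum_{i\le n}a_ia_i^\top\succeq H/2)\ge1/2$, with $K=2\cdot10^4n$ and $\theta=1/100$.
\end{enumerate}
\end{lemma}

Conversely, under Assumption~\ref{as:core}, the matrix Chernoff bound shows that $O(K\log 2d)$ samples have empirical covariance at least $\theta H/2$ with probability $1/2$. Thus $K$ measures the sample size needed for a \emph{lower} bound on the empirical covariance. No upper bound is required.

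\paragraph{Accelerated solver.}
The algorithm runs in stages $j=0,\dots,J$, with
\[
\lambda_j=2^{-j}R^2,\qquad\kappa_j=\min\{384K,2^j\},\qquad s_j=\sqrt{2^j/\kappa_j},\qquad n_j=\kappa_js_j .
\]
Stage $j$ has a weight $w_j$, starting from $w_0(a)=\min\{1,R^2/\|a\|^2\}$. We write
\[
M_j=H_{w_j}+\lambda_jI,\qquad\ell_j(a)=\|a\|^2_{M_j^{-1}} .
\]
The algorithm knows neither of these. We omit $j$ when the stage is fixed.

Let $\beta=1/(4R^2)$ and $\alpha=\beta/(4\kappa)$. Given $g\in\R^d$ and a block of features $a_0,\dots,a_{n-1}$, start from $u_0=v_0=0$ and iterate
\begin{equation}\label{eq:solver}
f_t=w(a_t)\ip{a_t}{u_t}a_t+\lambda u_t-g,\qquad
v_{t+1}=v_t-\alpha f_t,\qquad
u_{t+1}=u_t-\beta f_t+v_{t+1}.
\end{equation}
The average $Sg=\frac1n\sum_{t<n}u_t$ defines a random matrix $S$ that approximates $M^{-1}$. Recursion \eqref{eq:solver} is the time-rescaled form of AcSGD \citep{FB15,VF22}, driven here by a constant input.

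\paragraph{The algorithm.}
FAcSGD starts from $y=x_0$ and returns the final value $\hat x$ of $y$. Each stage has three steps. Every block below consists of new samples.
\begin{enumerate}
\item \emph{Probe.} Let $n=\lceil C_1n_j\rceil$. From one block of size $n$, form the $m$ vectors
\[
g_i=\frac1{\sqrt n}\sum_{t<n}\xi_{it}\sqrt{w(a_t)}\,a_t+\sqrt\lambda\,\xi_i',
\]
where the $\xi_{it}\in\R$ and $\xi'_i\in\R^d$ are independent standard Gaussians. From a second block of size $n$, compute and store $z_i=Sg_i$, with the same $S$ for all $i$. Repeat all this $r$ times. For any $a$, let $\hat\ell_j(a)$ be the median of the $r$ values of $\frac1m\sum_i\ip a{z_i}^2$.

\item \emph{Descend.} Put $w'(a)=\max\{w(a),\one[\hat\ell_j(a)\le kN/16]\}$ and repeat the following $\lceil8/\gamma\rceil$ times. Compute $k$ independent copies $p_1,\dots,p_k$ of $p=Sg$, where
\begin{equation}\label{eq:grad}
g=\frac1N\sum_{t<N}w'(a_t)(\ip{a_t}y-b_t)a_t+\lambda(y-x_0)
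\end{equation}
and $S$ uses another block of size $N$. From $kN$ further samples, compute an estimate $Q$ of the form $\nm\cdot^2$ on the span of the $p_i$ (Lemma~\ref{lem:gram}). Working in an orthonormal basis of this span, find
\[
\hat\omega\in\arg\min_{\omega\in\Omega_k}\lambda_{\max}\Big(\sum_i\omega_iQ^{1/2}p_ip_i^\top Q^{1/2}\Big),\qquad
\Omega_k=\Big\{\omega\in[0,2/k]^k:\sum_i\omega_i=1\Big\}.
\]
Replace $y$ by $y-\gamma\sum_i\hat\omega_ip_i$.

\item \emph{Filter.} Define $w_{j+1}(a)=w_j(a)/2$ if $w_j(a)\hat\ell_j(a)>12K$, and $w_{j+1}(a)=w_j(a)$ otherwise. The weight of each new sample is evaluated from the stored probes.
\end{enumerate}

\paragraph{Parameters.}
We take $\gamma=\theta^2/(32\cdot768^2)$. The constants $C_1,C_2,C_3$ are chosen large enough, in this order, depending only on $\theta$. For a sample budget $T$, let
\[
m_j=\lceil32\log(32s_j)\rceil,\qquad
r_j=\Big\lceil\frac{2\log(2T^2/\delta)}{\log(2s_j)}\Big\rceil,\qquad
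N_j=\Big\lceil\frac{C_1n_jT}{C_3Ln_J}\Big\rceil,
\]
where $J$ is the largest $j\ge0$ with $n_j(L+r_j)\le T/C_3$. If there is none, we put $J=-1$ and return $x_0$. There are two tunings.
\begin{itemize}
\item The \emph{deviation tuning} takes $\delta\in(0,1/3]$ as input, with $L=\log(1/\delta)$ and $k_j=\lceil C_2(L+J-j)\rceil$.
\item The \emph{expectation tuning} has $L=k_j=1$ and $\delta=T^{-4}$. It takes a bound $B\ge\|x_0-x_*\|$ as input, and returns $x_0$ instead if the final iterate has $\|y-x_0\|>2BT$.
\end{itemize}
The \emph{unfiltered variant} has $w_j=w_j'=1$, $r_j=0$ and $\theta=1$. It skips Steps 1 and 3 and the final test.

\section{Convergence without Fourth Moments}\label{sec:main}

Our main result is stated in terms of
\[
\Lambda=L+\frac{\log T}{\log\big(2+T/(K\log T)\big)},\qquad
\mathcal E_T=\min\Big\{\frac{K\Lambda^2}{T^2},\frac\Lambda T\Big\}R^2B^2+\frac{\sigma^2(d+L)}T .
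\]

\begin{theorem}\label{thm:main}
Let $T\ge3$ and $B\ge\|x_0-x_*\|$. Under Assumptions~\ref{as:noise} and~\ref{as:core}, there is a constant $C$, depending only on $\theta$, such that the following hold.
\begin{enumerate}
\item[(i)] With the deviation tuning, where $L=\log(1/\delta)$, we have $\risk(\hat x)-\risk(x_*)\le C\mathcal E_T$ with probability at least $1-\delta$.
\item[(ii)] With the expectation tuning, where $L=1$, we have $\E\risk(\hat x)-\risk(x_*)\le C\mathcal E_T$.
\item[(iii)] If \eqref{eq:fm} holds in place of Assumption~\ref{as:core}, the unfiltered variant with $K=\tilde\kappa$ and $R=R_0$ satisfies (i) and (ii), with $\Lambda$ replaced by $L$.
\end{enumerate}
The algorithm reads at most $T$ samples, once each. It stores $O((L+\log T)\log T)$ vectors of $\R^d$ and performs that many vector operations per sample on average. In addition, it solves $O(\log^2T)$ semidefinite programs and matrix factorizations of dimension $O(L+\log T)$.
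\end{theorem}

The proof is in App.~\ref{app:main}. We always have $\Lambda=O(L+\log T)$, and $\Lambda\le L+C_\varepsilon$ when $T\ge K^{1+\varepsilon}$. Lemma~\ref{lem:examples}(b) therefore gives the following.

\begin{corollary}\label{cor:sb}
Suppose that Assumption~\ref{as:noise} and the small-ball condition of Lemma~\ref{lem:examples}(b) hold, and that $T\ge\max\{3,d^{1+\varepsilon}\}$. Then, with probability at least $1-\delta$,
\[
\risk(\hat x)-\risk(x_*)\le C_{c_0,p_0,\varepsilon}\Big(\frac{d\,\tr H\,\|x_0-x_*\|^2\log^2(1/\delta)}{T^2}+\frac{\sigma^2(d+\log(1/\delta))}T\Big).
\]
\end{corollary}

\paragraph{Comparison with \citet{VF22}.}
The expectation bound in part (iii) is \eqref{eq:vf}, for every $T$. The deviation bound in part (iii) upgrades it to high probability under the same hypotheses. Parts (i) and (ii) remove \eqref{eq:fm}, and the gain can be unbounded. For multivariate Student features with three degrees of freedom, $R_0=\tilde\kappa=\infty$, while Corollary~\ref{cor:sb} gives the rate that \eqref{eq:vf} gives for Gaussian features.

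\paragraph{The confidence level.}
Markov's inequality would multiply \eqref{eq:vf} by $1/\delta$. Selecting one of $\log(1/\delta)$ independent runs would give a variance term $\sigma^2d\log(1/\delta)/T$. In Theorem~\ref{thm:main} the dimension and the confidence add, as they do for Gaussian data, although $\eta a$ has only two moments.

\paragraph{The cost.}
Memory and time per sample exceed those of AcSGD by logarithmic factors. Without \eqref{eq:fm}, the bias may lose a factor $\log^2T$ when $T<K^{1+\varepsilon}$, and part (ii) needs the input $B$. The numerical constants are very large. They were chosen to keep the proofs short and are not a practical tuning.

\section{Arbitrary Feature Distributions}\label{sec:free}

\citet{VF22} showed that some one-hot distributions prevent acceleration, because rare directions are not observed. The next result shows that, in a well-specified model, any obstruction to acceleration is confined to rare inputs.

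\begin{theorem}\label{thm:free}
Let $a$ have any distribution on $\R^d$, possibly without moments. Let $b=\ip a{x_*}+\eta$, with $\E[\eta\mid a]=0$ and $\E[\eta^2\mid a]\le\sigma^2$. Choose any $K\ge1$ and $R>0$, and run FAcSGD with $\theta=1$ and $w'_j=w_j$. There is a deterministic set $\mathcal A$ with
\[
\PP(a\notin\mathcal A)\le d/K+\PP(\|a\|>R)
\]
such that parts (i) and (ii) of Theorem~\ref{thm:main} hold, with an absolute constant, when the excess risk is replaced by $\E_a[\one_{\mathcal A}(a)\ip a{\hat x-x_*}^2]$.
\end{theorem}

The proof is in App.~\ref{app:main}. We note two consequences when $\|a\|\le R$.
\begin{itemize}
\item With $K=d/\varepsilon$, the expected error on a fraction $1-\varepsilon$ of the inputs is $O\big(\frac{dR^2B^2\Lambda^2}{\varepsilon T^2}+\frac{\sigma^2d}T\big)$. No condition number enters the bound or the tuning.
\item If $|\ip a{x_*}|\le Y$, clip the predictions to $[-Y,Y]$. The remaining inputs then cost at most $4Y^2d/K$. The choice $K=\max\{1,\sqrt d\,YT/(RB\log T)\}$ gives total expected error
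\[
O\Big(\frac{\sqrt d\,YRB\log T}T+\frac{R^2B^2\log^2T}{T^2}+\frac{\sigma^2d}T\Big).
\]
The $1/T$ term is linear in $RB$, whereas the bound for averaged SGD is quadratic in $RB$.
\end{itemize}

\section{Lower Bounds and Open Questions}\label{sec:lower}

We first show that Theorem~\ref{thm:main} cannot be obtained by a better analysis of AcSGD, or by a better momentum scheme.

\begin{definition}[Linear Gradient Method]
A linear gradient method has iterates
\[
x_t=x_0-\sum_{s<t}C_{t,s}(\ip{a_s}{x_s}-b_s)a_s,\qquad t\le T,
\]
and returns $x_T$. The $C_{t,s}$ are deterministic matrices, which may depend on $T$ and on the distribution.
\end{definition}

The class includes averaging, mini-batching, any number of momentum buffers, and preconditioning by the true $H^{-1}$.

\begin{lemma}\label{lem:linear}
For every $T$ there is a noiseless problem in $\R^2$ with $\|a\|=1$ and $\|x_0-x_*\|=1$, satisfying Assumption~\ref{as:core} with $(K,R,\theta)=(3,1,1/3)$, on which every linear gradient method has
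\[
\E\risk(x_T)-\risk(x_*)\ge\frac1{32T}.
\]
\end{lemma}

On this problem, Theorem~\ref{thm:main}(ii) gives $O(1/T^2)$. Since $\|a\|=1$, normalizing the steps by $\|a\|^2$ does not help a linear method. The second bound applies to all estimators.

\begin{lemma}\label{lem:conf}
Let $K\ge2$ be an integer, $\delta\le1/16$, $i=\lfloor\log_4(1/(4\delta))\rfloor$ and $T=Ki$. For every estimator there is a noiseless problem with $\|x_0-x_*\|=1$, satisfying \eqref{eq:fm} with $R_0=1$ and $\tilde\kappa=K$, on which the excess risk is at least $Ki^2/(2T^2)$ with probability at least $2\delta$.
\end{lemma}

Both lemmas are proved in App.~\ref{app:lower}. The second shows that the factor $K\log^2(1/\delta)$ cannot be reduced in a bound valid for all $T$. Like the lower bound of \citet{VF22}, it concerns the horizon at which acceleration begins, and it does not give optimality at later times.

We leave open whether the logarithmic loss for $T<K^{1+\varepsilon}$ is necessary, and whether a constant number of vectors suffices. Lemma~\ref{lem:linear} concerns the expected risk, and we do not know a corresponding separation at constant probability.

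\section{Proof Technique}

Within a stage, call $w$ \emph{regular} if
\begin{equation}\label{eq:reg}
\E[w^2\|a\|^2aa^\top]\preceq R^2H_w,\qquad\E[w^2\ell\,aa^\top]\preceq\kappa H_w .
\end{equation}
This is a ridge version of \eqref{eq:fm} for the features $\sqrt w\,a$. The proof is an induction over stages. A regular weight makes the solver accurate, an accurate solver gives leverage estimates, and these estimates make the next weight regular.

\paragraph{Time reversal.}
To estimate $\ell(a)$ from $\ip a{Sg}=\ip{S^\top a}g$, we need the \emph{transpose} of the solver to be accurate. With a constant input and a uniform average, transposing $S$ amounts to reading its block backwards.

\begin{lemma}[Solver]\label{lem:solver}
The matrices $S$ and $S^\top$ have the same law. If $w$ is regular and the block has size $n$, then for every fixed $g$,
\[
\nm{\E Sg-M^{-1}g}\le\frac{4\kappa s}n\nd g,\qquad
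\E\nm{Sg-\E Sg}^2\le\frac{162\kappa}n\nd g^2 .
\]
\end{lemma}

When $n\asymp\kappa s$, the variance is of order $1/s$. Each repetition of the probe step thus becomes more reliable as the ridge decreases. This is why the logarithm disappears for large $T$.

\begin{lemma}[Probes]\label{lem:probe}
If $w$ is regular, then for every fixed $a$, with probability at least $1-\delta/(2T^2)$,
\begin{equation}\label{eq:acc}
\ell(a)/16\le\hat\ell(a)\le6\ell(a).
\end{equation}
\end{lemma}

\paragraph{Stability of the filter.}
Down-weighting some samples raises the leverage of others, which could start a cascade. Halving at most once per stage keeps this under control, and the cascade never enters a core.

\begin{lemma}[Filter]\label{lem:filter}
Let $j\le J$, and suppose that \eqref{eq:acc} holds for all $a$ at every stage before $j$. Then $w_j\ell_j\le\kappa_j$ everywhere, so $w_j$ is regular. Moreover, $w_j\ge\phi$ almost surely for every $(K,R)$-core $\phi$ at level $\lambda_J$.
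\end{lemma}

\paragraph{Misspecification.}
In a misspecified model, reweighting moves the minimizer. We therefore use $w$ only in the preconditioner. The gradient uses the milder weight $w'$, which truncates at leverage of order $kN$. At the last stage $kN\asymp T$, and the resulting squared bias is $O(\sigma^2d/T)$. The block gradients need not concentrate, but they have a controlled first moment in every direction and they correlate with $y-x_*$. Lemma~\ref{lem:descent} shows that this suffices for a contraction.

\section{Conclusion}

Accelerated single-pass least squares does not require fourth moments of the features. It is enough that samples of moderate norm and leverage carry a constant share of the covariance, and the other samples can be identified in nearly linear memory. Natural next steps are to adapt to unknown $K$, to find a practical tuning, and to combine the filter with methods that exploit spectral decay.

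\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2020)]{AKKLNS20} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T.~Lee, P.~Netrapalli, A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. \emph{ALT}, 2020.
\bibitem[Bach and Moulines(2013)]{BM13} F.~Bach, E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Boucheron et al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et al.(2026)]{CDF26} Q.~Chen, S.~Ding, C.~Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
\bibitem[Cohen et al.(2015)]{CLMMPS15} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Das et al.(2024)]{DNPSV24} A.~Das, D.~Nagaraj, S.~Pal, A.~Suggala, P.~Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.
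\bibitem[Depersin(2020)]{D20} J.~Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.
\bibitem[Depersin and Lecu\'e(2022)]{DL22} J.~Depersin, G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 2022.
\bibitem[Dieuleveut et al.(2017)]{DFB17} A.~Dieuleveut, N.~Flammarion, F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{JMLR}, 2017.
\bibitem[Dunagan and Vempala(2004)]{DV04} J.~Dunagan, S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.}, 2004.
\bibitem[Ferbach et al.(2025)]{FEGPP25} D.~Ferbach, K.~Everett, G.~Gidel, E.~Paquette, C.~Paquette. Dimension-adapted momentum outscales SGD. Preprint, 2025.
\bibitem[Flammarion and Bach(2015)]{FB15} N.~Flammarion, F.~Bach. From averaging to acceleration, there is only a step-size. \emph{COLT}, 2015.
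\bibitem[Gorbunov et al.(2020)]{GDG20} E.~Gorbunov, M.~Danilova, A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem[Jain et al.(2018)]{JKKNS18} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli, A.~Sidford. Accelerating stochastic gradient descent for least squares regression. \emph{COLT}, 2018.
\bibitem[Kapralov et al.(2014)]{KLMMS14} M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco, A.~Sidford. Single pass spectral sparsification in dynamic streams. \emph{FOCS}, 2014.
\bibitem[Li et al.(2024)]{LDWZG24} X.~Li, Y.~Deng, J.~Wu, D.~Zhou, Q.~Gu. Risk bounds of accelerated SGD for overparameterized linear regression. \emph{ICLR}, 2024.
\bibitem[Lobanov et al.(2026)]{LDG26} A.~Lobanov, D.~Dvinskikh, A.~Gasnikov. Accelerated stochastic method under $(H_0,H_1)$-smoothness and heavy-tailed noise. arXiv:2609.33415.
\bibitem[Lugosi and Mendelson(2019)]{LM19} G.~Lugosi, S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
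\bibitem[Mendelson(2015)]{M15} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 2015.
\bibitem[Mourtada et al.(2022)]{MVZ22} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.}, 2022.
\bibitem[Prasad et al.(2020)]{PSBR20} A.~Prasad, A.~Suggala, S.~Balakrishnan, P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B}, 2020.
\bibitem[Spielman and Srivastava(2011)]{SS11} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 2011.
\bibitem[Tropp(2012)]{T12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Varre and Flammarion(2022)]{VF22} A.~Varre, N.~Flammarion. Accelerated SGD for non-strongly-convex least squares. \emph{COLT}, 2022. arXiv:2203.01744.
\bibitem[Wan and Fang(2026)]{WF26} H.~Wan, C.~Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.
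\bibitem[Yarotsky(2025)]{Y25} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519.
\end{thebibliography}

\appendix

\section{Further Setup and Preliminaries}\label{app:prelim}

\paragraph{Organization.}
This section counts the resources and introduces an idealized run of the algorithm. App.~\ref{app:proofs} proves the theorems and the lower bounds. App.~\ref{app:descent} analyzes the filter and the descent step. App.~\ref{app:solver} treats the solver and the probes, and App.~\ref{app:tech} contains the remaining lemmas. The last two sections use only the elementary facts below, so the induction is not circular. The constants $c,C>0$ depend only on $\theta$ and may change from line to line.

\subsection{Elementary facts}

Let $w$ be regular. Then $H_w^2\preceq\E[(waa^\top)^2]\preceq R^2H_w$, so $H_w\preceq R^2I$ and $\lambda I\preceq M\preceq2R^2I$. For a block of size $n$, put $\hat M=\frac1n\sum_tw(a_t)a_ta_t^\top+\lambda I$. Since $\ip ax^2\le\ell(a)\nm x^2$, every fixed $x$ satisfies
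\begin{equation}\label{eq:quad}
\E\|x\|_{\hat M}^2=\nm x^2,\qquad\operatorname{Var}\|x\|_{\hat M}^2\le\frac\kappa n\nm x^4 .
\end{equation}

We use the following form of the matrix Chernoff bound \citep[Theorem~1.1]{T12}. Let $X_1,\dots,X_n$ be i.i.d.\ positive semidefinite matrices of dimension at most $k$, with $X_i\preceq\rho\,\E X$ almost surely. Then
\begin{equation}\label{eq:chernoff}
\PP\Big(\tfrac23\E X\preceq\tfrac1n\textstyle\sum_iX_i\preceq\tfrac43\E X\Big)\ge1-2k\exp\big(-n/(27\rho)\big).
\end{equation}

\subsection{Resources}

\begin{lemma}\label{lem:budget}
The resource bounds of Theorem~\ref{thm:main} hold, and $N_j\ge C_1n_j$ for all $j\le J$. Moreover, including when $J=-1$,
\[
2^{-J}\le C\min\{K\Lambda^2/T^2,\ \Lambda/T\}.
\]
For the unfiltered variant, $\Lambda$ may be replaced by $L$.
\end{lemma}

\begin{proof}
We have $n_j^2=\min\{384K2^j,4^j\}$ and $s_j^2=\max\{1,2^j/(384K)\}$. Hence $n_{j+1}/n_j\in[\sqrt2,2]$ and $s_{j+1}/s_j\in[1,\sqrt2]$. It follows that $r_j\le(1+J-j)r_J$. Also $k_j\le2C_2L(1+J-j)$. The definition of $J$ gives $T/(C_3Ln_J)\ge1$, so
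\[
C_1n_j\le N_j\le\frac{2C_1n_jT}{C_3Ln_J}.
\]
The number of samples read in stage $j$ is therefore at most
\[
2r_j\lceil C_1n_j\rceil+3\lceil8/\gamma\rceil k_jN_j\le C'(1+J-j)2^{-(J-j)/2}\,T/C_3,
\]
with $C'$ independent of $C_3$. The sum over $j$ is at most $T$ for large $C_3$.

Since $2^J\le n_J^2\le T^2$, there are $O(\log T)$ stages. Each stores $r_jm_j=O(L+\log T)$ probes, and evaluating a weight takes one inner product per probe. A descent step uses $O(k_j)=O(L+\log T)$ vectors, one semidefinite program, and the $O(\log T)$ rounds of Lemma~\ref{lem:gram}. This gives the memory and time bounds.

Finally, maximality of $J$ gives $n_{J+1}(L+r_{J+1})>T/C_3$. In both tunings,
\[
r_j\le1+C(L+\log T)/\log(2s_j),
\]
so $n_{J+1}\ge cT/(L+\log T)$. If $L\ge\log T$, this already gives $n_{J+1}\ge cT/\Lambda$. Otherwise
\[
s_{J+1}=n_{J+1}/\kappa_{J+1}\ge\max\{1,cT/(K\log T)\}.
\]
Then $\log(2s_{J+1})\ge c\log(2+T/(K\log T))$, so $r_{J+1}\le C\Lambda$, and again $n_{J+1}\ge cT/\Lambda$. In the unfiltered variant, $n_{J+1}\ge cT/L$ directly. The formula for $n_{J+1}^2$ now gives the claim.
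\end{proof}

\subsection{The ideal run}\label{app:ideal}

The \emph{ideal run} uses the same samples and Gaussian variables as the algorithm. It differs in one respect: at each stage, it replaces $\hat\ell_j(a)$ by its projection onto $[\ell_j(a)/16,6\ell_j(a)]$, where $\ell_j$ is computed from the ideal run's own weight. Thus \eqref{eq:acc} holds everywhere in the ideal run. By Lemma~\ref{lem:filter}, all its weights are regular, for every outcome.

The function $\hat\ell_j$ is evaluated only on samples drawn after the probes of stage $j$ are complete. Such a sample is independent of $w_j$ and of these probes. By Lemma~\ref{lem:probe}, the projection changes its estimate with probability at most $\delta/(2T^2)$. There are at most $T^2$ pairs of a stage and a sample. If no estimate is changed, induction on time shows that both runs perform the same computations. Hence
\begin{equation}\label{eq:couple}
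\PP(\text{the algorithm and the ideal run have different outputs})\le\delta/2 .
\end{equation}
For the unfiltered variant, the ideal run is the algorithm itself. Its weight is regular by \eqref{eq:fm}, because $\ell_j(a)\le\min\{\|a\|^2_{H^{-1}},\|a\|^2/\lambda_j\}$.

\section{Proof of the Main Results}\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:free}}\label{app:main}

We use the following lemma, proved in App.~\ref{app:descent}. Put $\nu=\gamma/32$.

\begin{lemma}[Descent]\label{lem:descent}
Fix a stage. Suppose that $w$ is regular, $N\ge C_1\kappa s$, $w'\ge w$, and
\begin{equation}\label{eq:G}
\begin{gathered}
H_{w'}\preceq H_w/\theta,\qquad\E[w'^2\ell\,aa^\top]\preceq kNH_{w'},\\
\E[w'^2\eta^2aa^\top]\preceq\frac{\sigma^2}\theta M,\qquad
\nd{\E[w'\eta a]}^2\le\frac{100\sigma^2d}{\theta^2kN}.
\end{gathered}
\end{equation}
Let $\Delta=\sqrt\lambda B+\frac{11\sigma}\theta\sqrt{\frac{d+k}{kN}}$. With probability at least $1-3\exp(-\nu k/3)$, one update from a fixed $y$ to $y^+$ satisfies
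\[
\nm{y^+-x_*}^2\le(1-\gamma/4)\nm{y-x_*}^2+9\gamma\Delta^2/\nu^2 .
\]
If $k=1$, the same inequality holds in expectation.
\end{lemma}

\paragraph{The hypotheses hold in the ideal run.}
In Theorem~\ref{thm:main}(iii) and Theorem~\ref{thm:free}, we have $w'=w$, $\theta=1$ and $\E[w\eta a]=0$. Then \eqref{eq:G} follows from regularity, the bound $\kappa\le N$, and the noise assumption.

Under Assumptions~\ref{as:noise} and~\ref{as:core}, Lemma~\ref{lem:filter} gives $H\preceq H_\phi/\theta\preceq H_w/\theta$. This yields the first and third conditions. At each $a$, either $w'=w$ and $w\ell\le\kappa\le N$, or $\ell\le16\hat\ell\le kN$. So $w'\ell\le kN$, which yields the second condition. For the fourth, $w'<1$ implies $\ell>kN/96$. Since $\E\ell=\tr(M^{-1}H)\le d/\theta$, we get $\PP(w'<1)\le96d/(\theta kN)$. Using $\E[\eta a]=0$ and Cauchy--Schwarz,
\[
\ip{\E[w'\eta a]}v^2=\big(\E[(1-w')\eta\ip av]\big)^2\le\frac{96d}{\theta kN}\cdot\frac{\sigma^2}\theta\nm v^2\qquad\text{for all }v.
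\]

\paragraph{Recursion over the stages.}
Assume $J\ge0$. Let $D_j$ be the value of $\|y-x_*\|^2_{M_j}$ at the end of stage $j$ of the ideal run, and let $D_{-1}=\|x_0-x_*\|_{M_0}^2\le2^{J+1}\lambda_JB^2$. With the deviation tuning and large $C_2$, the probability that some update violates Lemma~\ref{lem:descent} is at most
\[
\sum_{j\le J}3\lceil8/\gamma\rceil\exp\big(-\nu C_2(L+J-j)/3\big)\le\delta/2 .
\]
Outside this event, since $M_j\preceq M_{j-1}$ and $(1-\gamma/4)^{8/\gamma}\le1/4$,
\[
D_j\le D_{j-1}/4+36\Delta_j^2/\nu^2 .
\]
We have $k_j\ge L$ and $N_j\ge c2^{j-J}T/L$, so $\Delta_j^2\le C2^{J-j}(\lambda_JB^2+\sigma^2(d+L)/T)$. Unrolling the recursion and applying Lemma~\ref{lem:budget},
\begin{equation}\label{eq:final}
D_J\le C\Big(\lambda_JB^2+\frac{\sigma^2(d+L)}T\Big)\le C\mathcal E_T .
\end{equation}
With the expectation tuning, the same argument bounds $\E D_J$.

\paragraph{Back to the algorithm.}
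Let $\phi$ be a $(K,R)$-core at level $\lambda_J$, or let $\phi=1$ for the unfiltered variant. Then $H_\phi\preceq R^2I$, and $H_\phi\preceq M_J$ by Lemma~\ref{lem:filter}. With the deviation tuning, \eqref{eq:couple} and \eqref{eq:final} give
\begin{equation}\label{eq:corebound}
\|\hat x-x_*\|^2_{H_\phi}\le C\mathcal E_T
\end{equation}
with probability at least $1-\delta$.

With the expectation tuning, suppose that the final test rejects the iterate $y$ of the ideal run. Then $\|y-x_*\|\ge BT$, so
\[
D_J\ge\lambda_JB^2T^2\ge R^2B^2\ge\|x_0-x_*\|^2_{H_\phi}.
\]
The ideal output therefore always has squared $H_\phi$-error at most $D_J$. The event in \eqref{eq:couple} contributes at most $T^{-4}R^2(3BT)^2\le9\mathcal E_T$, and it is empty for the unfiltered variant. So \eqref{eq:corebound} holds in expectation.

If $J=-1$, then $\|x_0-x_*\|_{H_\phi}^2\le R^2B^2\le C\mathcal E_T$ by Lemma~\ref{lem:budget}, and \eqref{eq:corebound} holds as well. Theorem~\ref{thm:main} follows, because $H\preceq H_\phi/\theta$.

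\paragraph{A large core always exists.}
For Theorem~\ref{thm:free}, define $\phi_0=w_0$ and
\[
\phi_{i+1}(a)=\min\Big\{w_0(a),\ K\big/\|a\|^2_{(H_{\phi_i}+\lambda_JI)^{-1}}\Big\}.
\]
The map $\phi_i\mapsto\phi_{i+1}$ preserves order and $\phi_1\le\phi_0$, so the sequence decreases to a limit $\phi$. By dominated convergence, $\phi$ is a fixed point. In particular it is a $(K,R)$-core at level $\lambda_J$. The variable $\phi(a)\|a\|^2_{(H_\phi+\lambda_JI)^{-1}}$ has mean at most $d$, and it equals $K$ on $\{\phi<w_0\}$. Hence $\PP(\phi<w_0)\le d/K$. The set $\mathcal A=\{\phi=1\}$ has the stated probability. Since $\one_{\mathcal A}\le\phi$, Theorem~\ref{thm:free} follows from \eqref{eq:corebound}. \qed

\subsection{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\mu=1/(8T)$ and let $e_1,e_2$ be the standard basis. Take $a=e_2$ with probability $\mu$. Otherwise take $a=(\sqrt{1-\mu},\pm\sqrt\mu)$ with a uniform sign. Let $x_*=x_0-e_2$ and $b=\ip a{x_*}$. For $\phi=\one[a\ne e_2]$,
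\[
H=\operatorname{diag}\big((1-\mu)^2,\mu(2-\mu)\big),\qquad
H_\phi=(1-\mu)\operatorname{diag}(1-\mu,\mu)\succeq H/3 .
\]
Also $\|a\|^2_{H_\phi^{-1}}=2/(1-\mu)\le3$ when $\phi(a)=1$. This verifies Assumption~\ref{as:core}.

Put $A_t=a_ta_t^\top$. For a linear gradient method, induction shows that $x_t-x_*$ is a function of $A_0,\dots,A_{t-1}$ that is affine in each argument. So $F(A_0,\dots,A_{T-1})=\ip{e_2}{x_T-x_*}$ is affine in each argument. If every $A_t$ equals $e_1e_1^\top$, all the gradients vanish and $F=1$.

Define $\varphi(e_2)=-(1-\mu)^{-1}$, and $\varphi(a)=(1-\mu)^{-2}$ otherwise. Then $\E\varphi=1$ and $\E[\varphi\,aa^\top]=e_1e_1^\top$. Integrating one sample at a time,
\[
1=\E\Big[F\prod_{t<T}\varphi(a_t)\Big]\le(1-\mu)^{-2T}\,\E|F| .
\]
Thus $\E F^2\ge(1-\mu)^{4T}\ge1/2$. The expected excess risk is at least $\frac\mu2\E F^2\ge1/(32T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
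In dimension one, let $a=1$ with probability $1/K$ and $a=0$ otherwise. Let $b=ax_*$, where $x_*=x_0\pm1$. Then $H=1/K$, $R_0=1$ and $\tilde\kappa=K$. All $T$ samples vanish with probability $(1-1/K)^{Ki}\ge4^{-i}\ge4\delta$. Given this event, the law of the output does not depend on the sign. For one of the two signs, therefore, $|\hat x-x_*|\ge1$ with probability at least $2\delta$. The excess risk is then at least $1/(2K)=Ki^2/(2T^2)$.
\end{proof}

\section{Filtering and Descent}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Since $w_j\le w_0$, we have $w_j\|a\|^2\le R^2$ and $w_j\ell_j\le R^2/\lambda_j=2^j$. We prove $w_j\ell_j\le384K$ and $w_j\ge\phi$ by induction. Both hold at $j=0$.

From $w_{j+1}\ge w_j/2$ and $\lambda_{j+1}=\lambda_j/2$, we get $M_{j+1}\succeq M_j/2$ and $\ell_{j+1}\le2\ell_j$. If the weight of $a$ is halved, then $w_{j+1}\ell_{j+1}\le w_j\ell_j\le384K$. If it is not, then $w_j\ell_j\le16w_j\hat\ell_j\le192K$, and again $w_{j+1}\ell_{j+1}\le384K$.

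If $w_j\ge\phi$, then $M_j\succeq H_\phi+\lambda_JI$, so $\phi\ell_j\le K$ almost surely. A weight is halved only when
\[
w_j\ell_j\ge w_j\hat\ell_j/6>2K\ge2\phi\ell_j .
\]
Hence $w_{j+1}\ge\phi$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $e=y-x_*$, $\tau=2\nm e/\theta+\Delta$, $A=768$ and $\epsilon=\nu\theta/32$. Note that $\sqrt\nu=\theta/(32A)$. For $C_1\ge178/\epsilon^2$, we have $\kappa/N\le\epsilon^2$, and Lemma~\ref{lem:solver} gives, for every $h$,
\begin{equation}\label{eq:eps}
\E\nm{Sh-M^{-1}h}^2=\E\nm{S^\top h-M^{-1}h}^2\le\epsilon^2\nd h^2 .
\end{equation}

\emph{One block gradient.} Write \eqref{eq:grad} as $g=\hat Ge-\zeta$, where
\[
\hat G=\frac1N\sum_tw'(a_t)a_ta_t^\top+\lambda I,\qquad
\zeta=\frac1N\sum_tw'(a_t)\eta_ta_t+\lambda(x_0-x_*).
\]
By \eqref{eq:G}, $\E\hat G\preceq M/\theta$. Cauchy--Schwarz and a variance computation give
\[
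\E|v^\top\hat Ge|\le\E\big[\|v\|_{\hat G}\|e\|_{\hat G}\big]\le\frac{\nm v\nm e}\theta,\qquad
\E\nd{\hat Ge}^2\le\frac{\nm e^2}{\theta^2}+k\|e\|^2_{H_{w'}}\le\frac{2k\nm e^2}{\theta^2}.
\]
Also $\nd{\E\zeta}\le\sqrt\lambda B+\frac{10\sigma}\theta\sqrt{d/(kN)}$ and $\operatorname{Cov}\zeta\preceq\sigma^2M/(\theta N)$. These imply $\E|\ip\zeta v|\le\Delta\nm v$ and $\E\nd\zeta^2\le k\Delta^2$. Altogether,
\begin{equation}\label{eq:gmom}
\E|\ip gv|\le\tau\nm v\quad\text{for all }v,\qquad\E\nd g^2\le k\tau^2 .
\end{equation}

\emph{One preconditioned direction.} The matrix $S$ is independent of $g$, and $v^\top Mp=\ip g{S^\top Mv}$. So \eqref{eq:eps} and \eqref{eq:gmom} give
\begin{equation}\label{eq:pmom}
\E|v^\top Mp|\le2\tau\nm v\quad\text{for all }v,\qquad\E\nm p^2\le4k\tau^2 .
\end{equation}
Since $w'\ge w$, we have $\hat G\succeq\hat M$ on the gradient block, and thus
\[
e^\top Mp\ge\|e\|^2_{\hat M}-\ip\zeta e+\ip g{S^\top Me-e}.
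\]
By \eqref{eq:quad}, \eqref{eq:eps} and \eqref{eq:gmom}, the shortfall $Z=(\nm e^2-e^\top Mp)_+$ satisfies
\begin{equation}\label{eq:Z}
\E Z\le\epsilon\nm e^2+\Delta\nm e+\epsilon\tau\nm e\le(2\epsilon\tau+\Delta)\nm e .
\end{equation}

\emph{Aggregation.} The objective that defines $\hat\omega$ equals $\sup_{\|z\|\le1}\|\sum_iz_i\sqrt{\omega_i}p_i\|_Q^2$. On the event of Lemma~\ref{lem:gram}, it is within a factor $2$ of the same quantity for $M$. Apply Lemma~\ref{lem:weights} to the vectors $M^{1/2}p_i$, using \eqref{eq:pmom}. Except with probability $\exp(-k)+\exp(-k/32)$, we obtain
\begin{equation}\label{eq:spec}
\sum_i\hat\omega_i(v^\top Mp_i)^2\le A^2\tau^2\nm v^2\quad\text{for all }v .
\end{equation}
In particular, $\bar p=\sum_i\hat\omega_ip_i$ has $\nm{\bar p}\le A\tau$.

Call $i$ bad if $Z_i>(2\epsilon\tau+\Delta)\nm e/\nu$. By \eqref{eq:Z}, this has probability at most $\nu$. By Chernoff's bound, at most $2\nu k$ indices are bad, except with probability $\exp(-\nu k/3)$. Their total weight is then at most $4\nu$. By \eqref{eq:spec} and Cauchy--Schwarz, their contribution to $e^\top M\bar p$ is at most $2\sqrt\nu A\tau\nm e=\theta\tau\nm e/16$ in absolute value. Since $2\epsilon/\nu=\theta/16$,
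\begin{equation}\label{eq:corr}
\begin{aligned}
e^\top M\bar p&\ge(1-4\nu)\nm e^2-\Big(\frac{\theta\tau}8+\frac\Delta\nu\Big)\nm e\\
&\ge\frac{\nm e^2}2-\frac{2\Delta}\nu\nm e\ \ge\ \frac{\nm e^2}4-\frac{4\Delta^2}{\nu^2}.
\end{aligned}
\end{equation}
Moreover, $\gamma^2A^2\tau^2\le\gamma\nm e^2/4+\gamma\Delta^2/16$. Expanding $\nm{e-\gamma\bar p}^2$ proves the claim.

If $k=1$, then $\bar p=p$. By \eqref{eq:Z}, inequality \eqref{eq:corr} holds for $\E[e^\top Mp]$. By \eqref{eq:pmom}, $\E\nm p^2\le A^2\tau^2$. The same expansion gives the claim in expectation.
\end{proof}

\section{Inverting the Weighted Covariance}\label{app:solver}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Let $A_t=w(a_t)a_ta_t^\top+\lambda I$.

\emph{Symmetry.} With $c_i=\beta+\alpha i$, recursion \eqref{eq:solver} reads $u_t=\sum_{i<t}c_{t-i}(g-A_iu_i)$. Repeated substitution gives
\[
nS=\sum_{l\ge0}(-1)^l\sum_{0\le t_0<\dots<t_{l+1}\le n-1}\Big(\prod_{i=0}^lc_{t_{i+1}-t_i}\Big)A_{t_l}\cdots A_{t_1}.
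\]
The change of variable $t\mapsto n-1-t$ shows that $S(A_0,\dots,A_{n-1})^\top=S(A_{n-1},\dots,A_0)$. The $A_t$ are i.i.d., so $S^\top$ has the law of $S$.

\emph{The scalar recursion.} The stability estimate that follows is a short form of the argument of \citet{VF22}. Let $\mu\in[\lambda,2R^2]$ be an eigenvalue of $M$. Put $q=\beta\mu\le1/2$ and $p=\alpha\mu\le q/4$. When $f=\mu u$, one step maps $(u,v)$ to $(u^+,v^+)$, with $v^+=v-pu$ and $u^+-v^+=(1-q)u$. The potential $V=p(u-v)^2+v^2$ satisfies
\begin{equation}\label{eq:pot}
V-V^+=p(2q-q^2-p)u^2+pv^2\ge pq\,u^2 .
\end{equation}

Let $\chi_t(\mu)$ be the value of $u_t$ when this recursion starts from $(1,0)$. Then $V_t\le p$. Cauchy--Schwarz gives $\chi_t^2\le(1+1/p)V_t$, and we have $v_n=-p\sum_{t<n}\chi_t$. Hence
\begin{equation}\label{eq:chi}
|\chi_t|\le2,\qquad\Big|\sum_{t<n}\chi_t\Big|\le p^{-1/2}\le(\alpha\lambda)^{-1/2}=4\kappa s .
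\end{equation}

Let $h_t(\mu)$ be the value of $u_t$ when we start from $(0,0)$ and use $f_t=\mu u_t-\one[t=0]$. Here $V_1=p\beta^2+\alpha^2$, and \eqref{eq:pot} applies from time $1$ on. For the constant input $f_t=\mu u_t-1$, the pair $(u_t-1/\mu,v_t)$ follows the recursion without input. These two observations give
\begin{equation}\label{eq:h}
\mu\sum_{t\ge1}h_t^2\le\frac{\mu V_1}{pq}=\beta+\frac\alpha{\beta\mu},\qquad
\sum_{i=1}^th_i=\frac{1-\chi_t}\mu .
\end{equation}

\emph{The noise.} Let $\xi_t=(A_t-M)u_t$. By linearity,
\begin{equation}\label{eq:ut}
u_t=M^{-1}(I-\chi_t(M))g-\sum_{i<t}h_{t-i}(M)\xi_i .
\end{equation}
The $\xi_t$ are martingale differences. By \eqref{eq:reg},
\[
\E\|\xi_t\|^2\le R^2\E\nm{u_t}^2,\qquad\E\nd{\xi_t}^2\le\kappa\E\nm{u_t}^2,
\]
and all these moments are finite by induction. For $U=\sum_{t<n}\E\nm{u_t}^2$, orthogonality and \eqref{eq:chi}--\eqref{eq:ut} give
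\[
U\le9n\nd g^2+\Big(\beta R^2+\frac{\alpha\kappa}\beta\Big)U=9n\nd g^2+\frac U2 .
\]
So $U\le18n\nd g^2$. Averaging \eqref{eq:ut} over $t<n$,
\[
Sg-M^{-1}g=-\frac1nM^{-1}\sum_{t<n}\chi_t(M)g-\frac1n\sum_{i<n}M^{-1}\big(I-\chi_{n-1-i}(M)\big)\xi_i .
\]
The first term is the mean, and \eqref{eq:chi} bounds it as claimed. The second is centered, and its expected squared $M$-norm is at most $9\kappa U/n^2\le162\kappa\nd g^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Consider one repetition, and put $x=S^\top a$. Note that $\nm{M^{-1}a}^2=\nd a^2=\ell(a)$ and $n\ge C_1\kappa s$. For $C_1\ge16$, Lemma~\ref{lem:solver} and Chebyshev's inequality show that $\nm{x-M^{-1}a}\le\frac12\sqrt{\ell(a)}$, except with probability $2592/(C_1s)$.

Let $\hat M$ be formed from the first block, which is independent of $S$. By \eqref{eq:quad}, $\|x\|^2_{\hat M}$ lies between $\frac12\nm x^2$ and $\frac32\nm x^2$, except with probability $4/(C_1s)$.

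Given both blocks, the variables $\ip a{z_i}=\ip x{g_i}$ are independent $\mathcal N(0,\|x\|^2_{\hat M})$. By the chi-square tail bound, their mean square lies between $\frac12$ and $\frac32$ times this variance, except with probability $2\exp(-m/32)\le1/(16s)$.

For large $C_1$, one repetition therefore gives a value in $[\frac1{16}\ell(a),\frac{81}{16}\ell(a)]$, except with probability $1/(8s)$. The median falls outside this interval only if at least $r/2$ repetitions do. This has probability at most $2^r(8s)^{-r/2}=(2s)^{-r/2}\le\delta/(2T^2)$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Geometry of a Small Subspace]\label{lem:gram}
Let $w$ be regular, $N\ge C_1\kappa s$, and let $W$ be a fixed subspace of dimension at most $k$. From $kN$ samples, using $O(kd)$ memory and time per sample and $O(\log 2s)$ matrix inversions, one can compute a form $Q$ on $W$ such that, with probability at least $1-\exp(-k)$,
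\[
\tfrac12\nm x^2\le\|x\|_Q^2\le2\nm x^2\quad\text{for all }x\in W .
\]
\end{lemma}

\begin{proof}
Let $\bar a$ be the orthogonal projection of $\sqrt{w(a)}\,a$ onto $W$, written in an orthonormal basis. Put $\bar H=\E[\bar a\bar a^\top]$ and $\bar M_\mu=\bar H+\mu I$. For $\mu\ge\lambda$,
\begin{equation}\label{eq:proj}
\|\bar a\|^2_{\bar M_\mu^{-1}}=\sup_{x\in W\setminus\{0\}}\frac{w(a)\ip ax^2}{\|x\|^2_{H_w+\mu I}}\le w(a)\ell(a).
\end{equation}
Let $i_0=\lceil2\log_2s\rceil$. We run one round for each of $\mu=2^{i_0}\lambda,2^{i_0-1}\lambda,\dots,\lambda$. At the start of round $\mu$ we hold a positive definite $Q$ with
\begin{equation}\label{eq:inv}
Q\preceq4\bar M_\mu,\qquad\E\big[\|\bar a\|^2_{Q^{-1}}\bar a\bar a^\top\big]\preceq2\kappa\bar H .
\end{equation}
In the first round, $\mu\ge s^2\lambda=R^2/\kappa$, so $Q=\mu I$ qualifies by \eqref{eq:reg}.

A round replaces $Q$ by the average $Q^+$ of $\lfloor kN/(i_0+1)\rfloor$ independent copies of
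\[
X=\one\big[\|\bar a\|^2_{Q^{-1}}\le8\kappa\big]\,\bar a\bar a^\top+\mu I .
\]
By \eqref{eq:inv}, $\frac34\bar M_\mu\preceq\E X\preceq\bar M_\mu$ and $X\preceq8\kappa Q+\mu I\preceq44\kappa\,\E X$. By \eqref{eq:chernoff}, we have $\frac12\bar M_\mu\preceq Q^+\preceq2\bar M_\mu$, except with probability $2k\exp(-c'C_1ks/(i_0+1))$, where $c'$ is an absolute constant. Together with \eqref{eq:proj} and \eqref{eq:reg}, this gives \eqref{eq:inv} for $\mu/2$. In the last round it gives the conclusion. Since $(i_0+1)^2=O(s)$, the total failure probability is at most $\exp(-k)$ for large $C_1$.
\end{proof}

The next lemma adapts arguments of \citet{LM19} and \citet{DL22} to a directional first moment.

\begin{lemma}\label{lem:weights}
Let $p_1,\dots,p_k$ be i.i.d.\ vectors with $\E\|p\|^2\le4k\tau^2$ and $\E|\ip pv|\le2\tau\|v\|$ for all $v$. With probability at least $1-\exp(-k/32)$, some $\omega\in\Omega_k$ satisfies $\sum_i\omega_ip_ip_i^\top\preceq(384\tau)^2I$.
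\end{lemma}

\begin{proof}
We may assume $\tau>0$. Put $t=48\tau$, $\psi(x)=\min\{1,|x|/t\}$ and
\[
\Phi=\sup_{\|v\|\le1}\frac1k\sum_i\psi(\ip{p_i}v).
\]
Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction principle \citep[Chapter~11]{BLM13} give
\[
\E\Phi\le\frac{2\tau}t+\frac2t\,\E\Big\|\frac1k\sum_i\varepsilon_ip_i\Big\|\le\frac{6\tau}t=\frac18 .
\]
Changing one $p_i$ changes $\Phi$ by at most $1/k$. By the bounded differences inequality, $\Phi\le1/4$ with probability at least $1-\exp(-k/32)$. Fix the $p_i$ in this event.

Let $U\succeq0$ have trace one, and let $\xi\sim\mathcal N(0,U)$. Then $\PP(\|\xi\|>2)\le1/4$. If $p_i^\top Up_i>64t^2$, then also $\PP(|\ip{p_i}\xi|<2t)\le1/4$, and so $\E\psi(\ip{p_i}{\xi/\|\xi\|})\ge1/2$. Since $\Phi\le1/4$, there are at most $k/2$ such indices. The uniform distribution $\omega$ on the other indices lies in $\Omega_k$ and has $\sum_i\omega_ip_i^\top Up_i\le64t^2$. This expression is bilinear in $(\omega,U)$, and both range over compact convex sets. The minimax theorem gives a single $\omega$ that works for every $U$.
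\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
In each case we take $\phi=\one[\|a\|\le R,\ \|a\|^2_{H^{-1}}\le\theta K]$. Once $H_\phi\succeq\theta H$ is shown, we have $\phi\,aa^\top\preceq\theta KH\preceq KH_\phi$, so $\phi$ is a core.

(a) We have $1-\phi\le\|a\|^2/(4R_0^2)+\|a\|^2_{H^{-1}}/(4\tilde\kappa)$. Thus $H-H_\phi\preceq H/2$.

(b) Markov's inequality gives $\PP(\phi=0)\le p_0/2$. Thus $\|v\|^2_{H_\phi}\ge\frac12c_0p_0\|v\|_H^2$.

(c) The constraint $\|a\|\le R$ is inactive. Change coordinates so that $H=I$, and hence $\phi=\one[\|a\|^2\le200n]$. Fix a unit vector $v$ and put
\[
c_i=(1-\phi(a_i))\frac{\ip{a_i}v}{\|a_i\|^2}a_i,\qquad y=v-\sum_{i\le n}c_i,
\]
with $c_i=0$ when $\phi(a_i)=1$. Both $\E\|c_i\|^2$ and $\|\E c_i\|$ are at most $1/(200n)$. The sum of any fixed subset of the $c_i$ therefore has second moment at most $\epsilon_0=1/200+1/200^2$. Moreover,
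\[
\ip{a_j}y=\phi(a_j)\ip{a_j}v-\Big\langle a_j,\sum_{i\ne j}c_i\Big\rangle .
\]
By independence, the empirical covariance $\hat H$ satisfies $\E\|y\|^2_{\hat H}\le2\|v\|^2_{H_\phi}+2\epsilon_0$. On the other hand, $\PP(\|y\|<1/2)\le4\epsilon_0\le1/4$. With probability at least $1/4$, both $\hat H\succeq I/2$ and $\|y\|\ge1/2$ hold, so $\E\|y\|^2_{\hat H}\ge1/32$. It follows that $\|v\|^2_{H_\phi}\ge1/64-\epsilon_0\ge1/100$.
\end{proof}

\end{document}
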